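# IDENTIFYING NOISY DETERMINISTIC POMDPS WITHOUT RESETS: THE NOISE THRESHOLD AND THE SAMPLE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact recovery of a deterministic POMDP with at most $r$ states, $n$ actions and $m$ observations. The data are one trajectory of uniformly random actions, with transitions and observations corrupted at rate $\epsilon$. The existing guarantee requires $\epsilon\le n^{-O(r^2)}$ and $(nm)^{O(r^2)}$ steps. We show that the true noise threshold is $\Theta(1/r)$. Recovery is possible when $\epsilon\le 1/(200r)$, while at $\epsilon=50/r$ two different models can generate identically distributed data. At the former noise level our algorithm uses $n^{2r-1}(\log r)^{O(r)}\log(2n/\delta)$ steps, where $\delta$ is the failure probability, whatever the value of $m$. The factor $(\log r)^{O(r)}$ becomes $2^{O(r)}$ when $\epsilon\le r^{-1-\gamma}/100$ for a fixed $\gamma>0$. The exponent $2r-1$ is optimal, even without noise. The proof combines anchor sequences of linear length with an extrapolation inequality for POMDPs that needs no rank or conditioning assumption.

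## 1 INTRODUCTION

An agent that cannot reset its environment must learn from a single stream of actions and observations. Anonymous (2026) studies this task for deterministic finite-state environments subject to occasional faults. Their algorithm, CfactSP, looks for *anchor sequences*, which are histories that determine the current state. Its guarantee is exponential in $r^2$ in both the inverse noise level and the number of steps. These losses arise because the analysis uses anchors of quadratic length, and compares their occurrences with the total number of faults in the trajectory.

Our first contribution is to determine the tolerable noise level up to a constant factor. We prove that an anchor of length less than $2r$ always exists. A fault within such an anchor is unlikely once $\epsilon$ is a small multiple of $1/r$, and repeating the anchor suppresses the remaining errors. A matching construction shows that identification is impossible at a larger multiple of $1/r$.

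Our second contribution is to determine the exponent of $n$ in the sample complexity. Repeated anchors are rare under random exploration, so our algorithm does not wait to see them. It counts windows of length $2r-1$ and computes the probabilities of longer sequences with a linear program. The table compares the bounds, omitting factors logarithmic in $n$ and $1/\delta$.

| Result | Corruption rate | Number of steps |
|---|---|---|
| Anonymous (2026, Theorem 3) | $\max\{2,n\}^{-O(r^2)}$ | $\max\{2,nm\}^{O(r^2)}$ |
| Theorem 1, $k=\lceil\log_2 r\rceil$ | $1/(200r)$ | $n^{2r-1}(\log r)^{O(r)}$ |
| Theorem 1, $k$ fixed | $r^{-1-1/k}/100$ | $n^{2r-1}2^{O(r)}$ |
| Theorem 2 | $50/r$ | no number suffices |
| Theorem 3 | $0$ | $\Omega(n^{2r-1})$ are necessary |

## 2 PROBLEM SETTING: RECOVERY FROM ONE CORRUPTED TRAJECTORY

Fix an action set $\mathcal A$ of size $n$ and an observation set $\mathcal O$ of size $m$. A *machine*, or deterministic POMDP, has a finite state set $\mathcal S$ and assigns one observation and one successor to each state and action.

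A *word* is a finite string over $\Sigma=\mathcal A\times\mathcal O$. We write $\lambda$ for the empty word and $(g,y)$ for the word with actions $g$ and observations $y$. A state *produces* a word $w$ if executing the actions of $w$ from it yields the observations of $w$. For $X\subseteq\mathcal S$, let $X\cdot w$ be the set of states reached in this way from those states of $X$ that produce $w$. The word $w$ is an *anchor* if $|\mathcal S\cdot w|=1$.

A machine is *reduced* if no two states produce the same set of words. It is *admissible* if it is reduced, is strongly connected, and has at most $r$ states. The learner knows the bound $r\ge2$ but not the actual number of states. These are the assumptions of Anonymous (2026, Theorem 3), whose parameter choices also depend on $r$.

**Definition 1 (Corruption; Anonymous, 2026).** *An $\epsilon$-corruption of a machine $\mathcal P$ is a POMDP on the same states, with transition matrices $\tilde T^a$ and observation matrices $\tilde O^a$, each of whose rows is within total variation distance $\epsilon$ of the corresponding point mass in $\mathcal P$.*

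A step is a *fault* if its observation or successor differs from the one that $\mathcal P$ prescribes at the current state and action. Given the past and the action, a fault has probability at most $\beta=2\epsilon$.

The learner sees $N$ steps of an $\epsilon$-corruption of an admissible $\mathcal P$. The initial state is arbitrary, and the actions are independent and uniform. The goal is to return $\mathcal P$ up to a renaming of states.

Define the substochastic matrices $M_{(a,o)}(s,s')=\tilde O^a_{s,o}\tilde T^a_{s,s'}$, and let $M_w=M_{w_1}\cdots M_{w_t}$. For a distribution $b$ on $\mathcal S$, put
$$p_b(w)=bM_w\mathbf 1 .$$
This is the probability of the observations of $w$ when its actions are executed from $b$.

## 3 IDENTIFYING THE MACHINE FROM LONG WORDS

In this section we suppose that $p_b$ is approximately known on sufficiently long words, for some unknown $b$. All proofs are in the appendices.

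### 3.1 Anchors of Linear Length

A homing sequence must determine the final state for every possible response, and may need quadratic length (Hibbard, 1961). An anchor only has to do so for one response. We can therefore always follow the response that the fewest states give. We show that a split leaving at least $q$ states on each side takes fewer than $|\mathcal S|/q$ steps, so the lengths of successive splits are bounded by a geometric series.

**Lemma 1 (Short anchors).** *Every reduced machine with $d$ states, strongly connected or not, has an anchor of length less than $2d$.*

Applied to the disjoint union of two non-isomorphic admissible machines, the lemma gives a short word that exactly one of them can produce.

**A running example.** Let $n\ge 2$ and $j\in\{0,1\}$. The combination lock $\mathcal L_j$ has states $0,\dots,r-1$ and a special action $a$. This action sends $i<r-1$ to $i+1$ with observation $0$, and sends $r-1$ to $j$ with observation $1$. All other actions lead to state $0$ with observation $0$. The word $(a,1)(a,0)^{r-2}(a,1)$ is an anchor of the union of the two locks, and only $\mathcal L_1$ produces it.

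### 3.2 Suppressing Noise by Repetition

Some state has mass at least $1/r$ under $b$. If a word of length $O(r)$ labels a loop at that state, the probabilities of its powers decay slowly. If no state produces the word, each repetition needs a new fault, and they decay quickly. This gives the following procedure, with an integer parameter $1\le k\le r$ and threshold $\tau=2^{-k}/r$.

**Procedure Decode$(\hat p)$.**

1. *Propose.* For each word $h$ with $|h|\le4rk$, form the table that assigns to each $g\in\mathcal A^{2r-1}$ an observation sequence $y$ maximizing $\hat p(h\,(g,y))$. Convert the table to a machine as in Appendix A.2, and keep the result if it is admissible.
2. *Test.* Return any proposed machine that passes both of these tests.
   - **(T1)** It has a state such that $\hat p(w)\ge\tau$ for every word $w$ of length at most $6rk$ produced by that state.
   - **(T2)** $\hat p(v^k)<\tau$ for every word $v$ of length at most $6r$ that none of its states produces.

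**Proposition 1 (Decoding).** *Let $\epsilon\le r^{-1-1/k}/100$. Suppose that, for some distribution $b$, we have $|\hat p(w)-p_b(w)|\le\tau/2$ for all $|w|\le6rk$. Then Decode returns a machine isomorphic to $\mathcal P$, using $(2nm)^{O(rk)}$ operations.*

## 4 ROBUSTLY LEARNING FROM SHORT WINDOWS

### 4.1 Extrapolating Word Probabilities

Exact probabilities of words of length $2r-1$ determine the law of an $r$-state model (Paz, 1971). We need a stable version that holds however small the singular values of the model are. The following lemma provides it.

**Lemma 2 (Extrapolation).** *Let $\mathcal C=-\mathcal C$ be a nonempty compact convex subset of a finite-dimensional real vector space. Let $B_\sigma$, $\sigma\in\Sigma$, be linear maps with $B_\sigma\mathcal C\subseteq\mathcal C$, and let $\alpha$ be a linear functional with $|\alpha|\le1$ on $\mathcal C$. For a word $u$ of length $t$, write $\varphi[u]=\alpha(B_{u_1}\cdots B_{u_t}\varphi)$. Fix integers $d,J\ge1$ and $0<\theta\le1/32$, and put $\eta=\theta^{30(d+J)}$.*

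*Assume that all the vectors $(\varphi[u])_{|u|\le d}$, $\varphi\in\mathcal C$, lie within $\ell_\infty$ distance $\eta$ of a single subspace of dimension at most $d$. If $\varphi\in\mathcal C$ satisfies $|\varphi[u]|\le\eta$ for all $|u|<d$, then*
$$|\varphi[w]|\le\theta^J(1-\theta)^{-|w|}\qquad\text{for every word }w.$$

We use the lemma twice. The first use shows that the probabilities of long words nearly satisfy linear relations that can be written down from short words. The second shows that every bounded solution of these relations that fits the short words is close to the truth. The result applies to all POMDPs, including those far from deterministic.

**Proposition 2 (Long words from short words).** *Consider any POMDP with at most $r$ states, any distribution $b$, and any integer $k\ge1$. Suppose we are given $\bar p$ with*
$$|\bar p(u)-p_b(u)|\le(32k)^{-2000r}\qquad\text{for }|u|\le2r-1.$$
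*Then a linear program with $(2nm)^{O(rk\log 2k)}$ variables and constraints yields $\hat p$ such that $|\hat p(w)-p_b(w)|\le4^{-r}$ for all $|w|\le6rk$.*

### 4.2 Handling Finite Samples

Cut the trajectory into $W=\lfloor N/\ell\rfloor$ consecutive blocks of length $\ell$. For $|u|\le\ell$, define
$$\bar p(u)=\frac{n^{|u|}}{W}\,\#\{\text{blocks that begin with }u\}.\tag{1}$$
Following the finite-record analysis of Anonymous (2026), we compare these counts with the latent states actually visited. This avoids any mixing assumption.

**Lemma 3 (Counting).** *Let $b$ be the empirical distribution of the latent states at the starts of the blocks, and let $\xi,\delta\in(0,1)$. If $N\ge8\ell^2n^\ell\xi^{-2}\log(2n/\delta)$, then with probability at least $1-\delta$ we have $|\bar p(u)-p_b(u)|\le\xi$ for all $|u|\le\ell$.*

**Algorithm 1 (Count, extrapolate, decode).**

1. Compute $\bar p$ from (1) with $\ell=2r-1$.
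2. Compute $\hat p$ by the linear program of Proposition 2, given in Appendix B.2.
3. Return Decode$(\hat p)$.

**Theorem 1 (Recovery).** *There is a universal constant $C$ such that the following holds. Let $\mathcal P$ be admissible, let $1\le k\le r$ be an integer, and let $\delta\in(0,1)$. If*
$$\epsilon\le\frac{1}{100\,r^{1+1/k}},\qquad N\ge n^{2r-1}(2k)^{Cr}\log\frac{2n}{\delta},$$
*then Algorithm 1 returns $\mathcal P$, up to a renaming of states, with probability at least $1-\delta$. Its running time is $N+(2nm)^{O(rk\log 2k)}$, up to factors polylogarithmic in $Nnm$.*

*Under the same bound on $\epsilon$, applying Decode directly to (1) with $\ell=6rk$ succeeds with probability at least $1-\delta$ when*
$$N\ge1152\,k^24^kr^4\,n^{6rk}\log\frac{2n}{\delta}.$$

The choice $k=\lceil\log_2r\rceil$ covers every $\epsilon\le1/(200r)$. The constant $C$ is large and has not been optimized. The second bound has moderate constants, and for $n=1$ it is polynomial in $r$ at this choice of $k$.

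## 5 LOWER BOUNDS

Faults at rate of order $1/r$ can accumulate along a long chain of states and imitate a different deterministic transition. The imitation can be made exact.

**Theorem 2 (Unidentifiability).** *Let $r\ge50$, $n\ge1$ and $m\ge2$. There are two non-isomorphic admissible machines, with $(50/r)$-corruptions and initial states, that have the same observation law under every action sequence. Hence no learner recovers both with probability greater than $1/2$, for any $N$.*

**The running example, revisited.** Started from state $0$, the two locks respond identically until the action $a$ is played $2r-1$ times in a row. This gives the second lower bound.

**Theorem 3 (Necessary trajectory length).** *Let $r,n,m\ge2$ and $\delta<1/2$. Even when $\epsilon=0$, a learner that recovers every admissible machine with probability at least $1-\delta$ needs*
$$N\ge(n^{2r-1}-1)\log\frac1{2\delta}.$$

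In particular, for fixed $r$, $\epsilon\le1/(200r)$ and $\delta\le1/(2n)$, the minimax trajectory length is $\Theta_r(n^{2r-1}\log(1/\delta))$, uniformly in $n,m\ge2$.

## 6 RELATED WORK

The closest work is Anonymous (2026). We take from it the corruption model, the use of anchors in place of resets, and rounding to the most likely response. To our knowledge, its Theorem 3 was the best guarantee for this model. Rivest & Schapire (1993) learn noiseless automata without resets through homing sequences. Dean et al. (1995) allow noisy outputs and use distinguishing sequences. Spectral methods for stochastic models rely on rank conditions (Hsu et al., 2012; Shaw et al., 2026). Wieczyński (2026) proves stable reconstruction of unifilar processes from block laws. Our corrupted models need not be unifilar, because a transition fault can be invisible.

Lemma 1 uses the partition refinement of Moore (1956), and its accounting is related to the smaller-half principle of Hopcroft (1971). Combination locks and the length $2r-1$ also go back to Moore, and appear in conformance testing (Vasilevskii, 1973; Chow, 1978). Theorem 3 is a routine adaptation of those ideas. Theorem 2 builds on the observation of Speakman (1967) that different Markov chains can share a skeleton.

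For a single matrix, estimates like Lemma 2 belong to the power-sum method of Turán (1984). Related dimension-dependent estimates for families of matrices arise for the joint spectral radius (Bochi, 2003; Epperlein & Wirth, 2025). The support functions in our proof are $K$-functionals in the sense of interpolation theory (Bergh & Löfström, 1976). Liu & Moitra (2024) use convex programs to control error propagation in low-rank sequence models, given conditional queries.

## 7 CONCLUSION

The noise threshold for identifying a deterministic POMDP from one trajectory is $\Theta(1/r)$, and the optimal exponent of the number of actions is $2r-1$. Our sample bounds do not match in their dependence on $r$ alone. Apart from a logarithm in $n$, the gap is $2^{O(r)}$ for fixed $k$ and $(\log r)^{O(r)}$ at noise of order $1/r$. We do not know whether either factor is necessary.

## A ANCHOR SEQUENCES AND DECODING

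### A.1 Proof of Lemma 1

Let $\Pi_j$ be the partition of the states according to their responses to all action sequences of length $j$. Then $\Pi_0$ has one class, and $\Pi_j$ refines $\Pi_{j-1}$.

**One split.** Let $X\subseteq\mathcal S$ have at least two states. Since the machine is reduced, there is a least $t\ge1$ such that $X$ is not contained in a class of $\Pi_t$. Choose $t$ actions on which the states of $X$ do not all give the same response. By minimality, their first $t-1$ observations agree.

Let $X_i$ be the image of $X$ under the first $i$ of these actions. The last observation divides $X_{t-1}$ into at least two nonempty parts. Let $Y$ be a smallest part, let $q=|Y|$, and let $w$ be the corresponding word of length $t$. Then
$$1\le|X\cdot w|\le q\le|X|/2,\qquad|X_{t-1}\setminus Y|\ge q.\tag{2}$$

**Length of the split.** We claim that $t<d/q$. Define
$$\Psi_j=\sum_{D\in\Pi_j}\max\{|D|-q,0\}.$$
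Cutting a class in two never increases this sum. If both pieces have at least $q$ states, it decreases the sum by exactly $q$.

Fix $1\le j\le t$. The set $X_{t-j}$ lies in one class $D$ of $\Pi_{j-1}$, since otherwise two states of $X$ could be separated in $t-1$ steps. Cut $D$ according to whether a state produces the last $j$ letters of $w$. Both pieces are unions of classes of $\Pi_j$. Since $X_{t-j}$ maps onto $X_{t-1}$, (2) shows that both pieces have at least $q$ states. Hence $\Psi_j\le\Psi_{j-1}-q$. As $\Psi_0=d-q$ and $\Psi_t\ge0$, we get $tq\le d-q$, which proves the claim.

**Iteration.** Start from $X=\mathcal S$ and replace $X$ by $X\cdot w$ until one state remains. The concatenation of the words used is an anchor. By (2), the successive values of $q$ satisfy $1\le q_{i+1}\le q_i/2$. The total length is therefore at most $d\sum_i1/q_i<2d$. ∎

### A.2 Converting a Table to a Machine

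Suppose a table lists the responses of one state of an admissible machine to all action sequences of length $2r-1$. Every state is reachable from that state in at most $r-1$ steps. Distinct states are separated by some sequence of $r-1$ actions; this is the bound $tq\le d-q$ above for $|X|=2$.

Group the action sequences of length at most $r$ according to the responses to all their continuations of length $r-1$. These responses are contained in the table, and the groups correspond bijectively to the states. Each group has a member of length at most $r-1$. Appending an action to that member reveals the observation and the successor group. This recovers the machine in time polynomial in the size of the table.

Decode applies the same construction to every table. It discards the result if the construction is inconsistent or the machine is not admissible.

### A.3 Proof of Proposition 1

Write $p=p_b$, and fix a state $s_0$ with $b(s_0)\ge1/r$. The assumption on $\epsilon$ gives $r\beta\le r^{-1/k}/50$, so $6r\beta\le r^{-1/k}/8$.

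**The true machine passes both tests.** If $s_0$ produces $w$ and $|w|\le6rk$, then fault-free runs from $s_0$ give
$$p(w)\ge\frac{(1-\beta)^{6rk}}r\ge\frac{(1-6r\beta)^k}r\ge\frac{(7/8)^k}r\ge\frac74\tau.\tag{3}$$
If no state produces $v$ and $|v|\le6r$, then observing $v$ requires a fault. Thus $M_v\mathbf 1\le6r\beta\,\mathbf 1$ entrywise, and
$$p(v^k)\le(6r\beta)^k\le8^{-k}/r\le\tau/4.$$
Since $\hat p$ has error at most $\tau/2$, the machine $\mathcal P$ passes (T1) and (T2).

**No other admissible machine passes both tests.** Suppose that two non-isomorphic admissible machines $\mathcal Q,\mathcal Q'$ pass.

Their disjoint union is reduced. To see this, suppose that a state of $\mathcal Q$ and a state of $\mathcal Q'$ produce the same words. This relation between states is preserved by every action. By strong connectivity, every state of either machine is then related to a state of the other. Since both are reduced, the relation is an isomorphism, which is a contradiction.

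By Lemma 1, the union has an anchor $z$ with $|z|<4r$. Its final state is unique, so only one of the machines, say $\mathcal Q$, produces $z$. Let $s$ be the state of $\mathcal Q$ given by (T1). Extend $z$ by at most $r-1$ letters on each side to obtain a word $v$ that labels a loop at $s$. Then $|v|\le6r$, and (T1) for $\mathcal Q$ gives $\hat p(v^k)\ge\tau$. No state of $\mathcal Q'$ produces $v$, so (T2) for $\mathcal Q'$ gives $\hat p(v^k)<\tau$. This is a contradiction.

**The true machine is proposed.** Take an anchor of $\mathcal P$ of length less than $2r$, and extend it to a loop $v$ at $s_0$ with $|v|\le4r$. Every fault-free run that produces $v$ ends at $s_0$.

By (3) and $p(\lambda)=1$, some $j\in\{1,\dots,k\}$ satisfies
$$p(v^j)\ge\tfrac78\,r^{-1/k}\,p(v^{j-1}).$$
Put $h=v^j$. A run that yields $h$ and ends outside $s_0$ has a fault in the last copy of $v$. The probability of this is at most
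$$4r\beta\,p(v^{j-1})\le\tfrac4{50}\cdot\tfrac87\,p(h)\le0.1\,p(h).$$
Let $g\in\mathcal A^{2r-1}$, and let $y$ be the response of $s_0$ to $g$. Then
$$p(h\,(g,y))\ge0.9\,(1-2r\beta)\,p(h)\ge0.8\,p(h).$$
Every other response $y'$ therefore has $p(h\,(g,y'))\le0.2\,p(h)$. By (3), the gap is at least $0.6\,p(h)>\tau$. So $y$ is the unique maximizer under $\hat p$, and the table formed at $h$ is that of $s_0$. Appendix A.2 converts it to $\mathcal P$.

Finally, there are $(2nm)^{O(rk)}$ proposals, and each is built and tested in $(2nm)^{O(rk)}$ operations. ∎

## B EXTRAPOLATION

### B.1 Proof of Lemma 2

Put $R=\theta^{-10}$ and $I=d+J$, so that $\eta=R^{-3I}$. For integers $\ell,j\ge0$, define the compact convex symmetric set
$$F(\ell,j)=\{\psi\in\mathcal C:\ |\psi[u]|\le R^{-j}\text{ for all }|u|<\ell\}.$$
These sets decrease in both arguments.

Set $\ell_0=0$. For $i=0,\dots,I-1$, call stage $i$ *closed* if
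$$F(\ell_i,2i+1)\subseteq F(\ell_i+1,2i+2)+\theta^2F(\ell_i,2i),\tag{4}$$
and *open* otherwise. Put $\ell_{i+1}=\ell_i$ after a closed stage and $\ell_{i+1}=\ell_i+1$ after an open stage. We will show that each open stage uses up a dimension, and that each closed stage gains a factor $\theta$.

**A witness for each open stage.** For a finitely supported vector $c$ indexed by words, write $c(\psi)=\sum_uc_u\psi[u]$. For a compact set $D$ and a linear functional $y$, write $h_D(y)=\max_{\psi\in D}y(\psi)$. The minimax theorem gives
$$h_{F(\ell,j)}(y)=\max_{\psi\in\mathcal C}\inf_c\big\{(y-c)(\psi)+R^{-j}\|c\|_1\big\}=\inf_c\big\{h_{\mathcal C}(y-c)+R^{-j}\|c\|_1\big\},\tag{5}$$
where $c$ ranges over vectors supported on words of length less than $\ell$.

Let stage $i$ be open, and write $\ell=\ell_i$. Some $\psi\in F(\ell,2i+1)$ lies outside the right side of (4). Strict separation gives a functional $y$ with
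$$1=y(\psi)>h_{F(\ell+1,2i+2)}(y)+\theta^2h_{F(\ell,2i)}(y).$$
Both support functions are nonnegative, and $h_{F(\ell,2i)}(y)\ge y(\psi)=1$. So the first is less than $1-\theta^2$ and the second is less than $\theta^{-2}$. By (5), there are $c'$ supported on $|u|\le\ell$ and $c''$ supported on $|u|<\ell$ with
$$h_{\mathcal C}(y-c')+R^{-2i-2}\|c'\|_1<1-\theta^2,\qquad h_{\mathcal C}(y-c'')+R^{-2i}\|c''\|_1<\theta^{-2}.$$
In particular, $c'(\psi)\ge\theta^2$ and $|c''(\psi)|\le\theta^{-2}R^{-1}=\theta^8$.

Put $x=c'-c''$. It is supported on $|u|\le\ell$, and as a functional it equals $(y-c'')-(y-c')$. Hence
$$x(\psi)\ge\theta^2/2,\qquad|x|\le2\theta^{-2}\text{ on }\mathcal C,\qquad\|x\|_1\le2R^{2i+2}.\tag{6}$$

**At most $d$ stages are open.** Suppose otherwise, and let $i_0<\dots<i_d$ be the first $d+1$ open stages. Then $\ell_{i_s}=s$. Let $(x_s,\psi_s)$ be the witness at stage $i_s$. For $t>s$, we have $\psi_t\in F(t,2i_t+1)$, while $x_s$ is supported on words of length less than $t$. Therefore
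$$|x_s(\psi_t)|\le2R^{2i_s+1-2i_t}\le2R^{-(t-s)}.\tag{7}$$

Consider the $(d+1)\times(d+1)$ matrix $X_{st}=R^{(t-s)/2}x_s(\psi_t)$. Its diagonal entries are at least $\theta^2/2$. Using (7) above the diagonal and (6) below it, we have $|X_{st}|\le2\theta^{5|s-t|-2}$ for $s\ne t$. The off-diagonal absolute values in each row therefore sum to at most
$$\frac{4\theta^3}{1-\theta^5}<\frac{\theta^2}4.$$

Now replace each vector $(\psi_t[u])_{|u|\le d}$ by a vector within distance $\eta$ in the assumed subspace. The resulting matrix has rank at most $d$. Each entry changes by at most $2R^{d/2+2I}\eta=2\theta^{10J+5d}$. The total change in a row is thus at most $2(d+1)\theta^{10+5d}<\theta^2/4$. The new matrix is still strictly diagonally dominant, so it has rank $d+1$. This is a contradiction.

**A nearly invariant set.** It follows that every $\ell_i\le d$ and that at least $J$ stages are closed. Let $i(1)<\dots<i(J)$ be closed stages, and set
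$$D_0=\mathcal C,\qquad D_j=F(\ell_{i(j)},2i(j)+1)\quad(1\le j\le J).$$
Note that $F(\ell_{i(j)},2i(j))\subseteq D_{j-1}$, that $i(j)\ge j-1$, and that $(B_\sigma\psi)[u]=\psi[u\sigma]$. By (4), every $\psi\in D_j$ with $j\ge1$ can therefore be written as
$$\psi=\psi'+\theta^2\psi'',\qquad\psi''\in D_{j-1},\qquad|\alpha(\psi')|\le R^{-2j},\qquad B_\sigma\psi'\in D_j\text{ for all }\sigma.\tag{8}$$
Since $R^{-2j}+\theta^{j+1}\le\theta^j$, induction gives $|\alpha|\le\theta^j$ on $D_j$.

Let $E_j=\theta^{J-j}D_j$, and let $Z$ be the convex hull of $E_0\cup\dots\cup E_J$. Then $|\alpha|\le\theta^J$ on $Z$. We claim that $B_\sigma E_j\subseteq(1-\theta)^{-1}Z$ for every $j$. For $j=0$ this follows from $B_\sigma\mathcal C\subseteq\mathcal C$. For $j\ge1$, (8) and induction give
$$B_\sigma E_j\subseteq E_j+\theta B_\sigma E_{j-1}\subseteq Z+\frac{\theta}{1-\theta}Z=\frac1{1-\theta}Z.$$
Hence $B_\sigma Z\subseteq(1-\theta)^{-1}Z$.

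The vector $\varphi$ in the statement belongs to $F(d,3I)\subseteq D_J\subseteq Z$. Applying the last inclusion $|w|$ times gives $|\varphi[w]|\le\theta^J(1-\theta)^{-|w|}$. ∎

### B.2 The Linear Program and Proof of Proposition 2

Write $p=p_b$, and set
$$\theta=\frac1{32k},\qquad\rho=1-\theta,\qquad\eta=\theta^{60r},\qquad\Lambda=\theta^{-1860r},\qquad\xi=\theta^{2000r}.$$
Then $\Lambda\xi\le\eta/8$ and $\rho^{-1}\le e^{1/(31k)}$. Let $H$ be the least integer with $\rho^H\le\eta/8$. We have $6rk\le H=O(rk\log 2k)$.

**The program.** Let $\mathcal C$ be the set of functions $q:\Sigma^*\to[-1,1]$ that vanish on words longer than $H$ and have the following property. For every word $w$, there is a vector $(c_v)_{|v|<r}$ with $\|c\|_1\le\Lambda$ and
$$\Big|q(uw)-\rho^{|u|}\sum_{|v|<r}c_v\,\bar p(uv)\Big|\le\frac\eta2\qquad\text{for all }|u|\le r.\tag{9}$$
This uses $\bar p$ only on words of length at most $2r-1$. For $|w|>H$ it holds with $c=0$. Thus $\mathcal C$ is a projection of a symmetric polytope with $(2nm)^{O(H)}$ variables and constraints.

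The program finds any $q\in\mathcal C$ with
$$|q(u)-\rho^{|u|}\bar p(u)|\le\xi\qquad\text{for all }|u|<r,\tag{10}$$
and outputs $\hat p(w)=\rho^{-|w|}q(w)$.

**Feasibility.** Apply Lemma 2 to the $\ell_1$ unit ball of row vectors in $\mathbb R^{\mathcal S}$, with the maps $x\mapsto xM_\sigma$, the functional $x\mapsto x\mathbf 1$, $d=r$ and $J=61r$. The subspace assumption holds exactly, because the space has dimension at most $r$. Words are read in reverse order here, which does not affect the statement.

The lemma shows that if $\|x\|_1=1$ and $\max_{|v|<r}|xM_v\mathbf 1|\le1/\Lambda$, then $\rho^{|w|}|xM_w\mathbf 1|\le\theta^{61r}\le\eta/8$ for all $w$. Also, $|xM_w\mathbf 1|\le\|x\|_1$ always. Consequently, for all $x$ and $w$,
$$\rho^{|w|}|xM_w\mathbf 1|\le\Lambda\max_{|v|<r}|xM_v\mathbf 1|+\frac\eta8\|x\|_1.$$
The right side is the support function of the compact convex set of vectors $\sum_vc_vM_v\mathbf 1+e$ with $\|c\|_1\le\Lambda$ and $\|e\|_\infty\le\eta/8$. So for each $w$ there is a vector $c$ with $\|c\|_1\le\Lambda$ and
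$$\Big\|\rho^{|w|}M_w\mathbf 1-\sum_{|v|<r}c_vM_v\mathbf 1\Big\|_\infty\le\frac\eta8.\tag{11}$$

Define $q^*(w)=\rho^{|w|}p(w)$ for $|w|\le H$, and $q^*(w)=0$ otherwise. Multiply the vector in (11) on the left by $\rho^{|u|}bM_u$, which has $\ell_1$ norm at most one. Truncation at $H$ adds an error of at most $\rho^H\le\eta/8$. Replacing $p(uv)$ by $\bar p(uv)$ adds at most $\Lambda\xi\le\eta/8$. Hence $q^*$ satisfies (9), and $q^*\in\mathcal C$. It satisfies (10) by the assumption on $\bar p$.

**Accuracy.** Apply Lemma 2 to $\mathcal C$ with $(B_\sigma q)(u)=q(u\sigma)$, $\alpha(q)=q(\lambda)$ and $d=J=r$. Then $q[u]=q(u)$. The set $\mathcal C$ is invariant, because condition (9) for $B_\sigma q$ at $w$ is condition (9) for $q$ at $w\sigma$.

By (9) with $w=\lambda$, every vector $(q(u))_{|u|\le r}$ with $q\in\mathcal C$ is within $\eta/2+\Lambda\xi\le\eta$ of the subspace
$$\big\{(\rho^{|u|}bM_uz)_{|u|\le r}:z\in\mathbb R^{\mathcal S}\big\},$$
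which has dimension at most $r$. So the assumptions of the lemma hold.

Let $q$ be any solution of the program. Then $\varphi=(q-q^*)/2$ lies in $\mathcal C$, and (10) gives $|\varphi(u)|\le\xi\le\eta$ for $|u|<r$. For $|w|\le6rk$ we conclude that
$$|\hat p(w)-p(w)|\le2\theta^r\rho^{-2|w|}\le2\cdot32^{-r}e^{12r/31}\le4^{-r}.\qquad∎$$

## C CONCENTRATION AND THE MAIN RESULT

### C.1 Proof of Lemma 3

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Suppose that martingale differences in a Euclidean space have norm at most $A$, and that the conditional expectations of their squared norms sum to at most $V$. Then their sum has norm at least $x$ with probability at most
$$2\exp\Big(-\frac{x^2}{2V+2Ax/3}\Big).$$

Fix $1\le t\le\ell$ and $g\in\mathcal A^t$. If block $i$ begins with the actions $g$, let $Z_i\in\mathbb R^{\mathcal O^t}$ be the indicator vector of its first $t$ observations. Otherwise let $Z_i=0$. Condition on the past up to the start of block $i$, including its initial latent state $s$. Coordinate $y$ of $Z_i$ then has mean $n^{-t}(M_{(g,y)}\mathbf 1)_s$, and $\|Z_i\|_2^2$ has mean $n^{-t}$.

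The centered vectors are martingale differences with $A=2$ and $V=Wn^{-t}$. Their sum is
$$Wn^{-t}\big(\bar p(g,y)-p_b(g,y)\big)_y.$$
Taking $x=\xi Wn^{-t}$, the probability that some error for this $g$ exceeds $\xi$ is at most $2\exp(-\xi^2Wn^{-\ell}/4)$.

There are at most $\ell n^\ell$ choices of $g$, and the empty word has no error. The assumption on $N$ gives $W\ge N/(2\ell)\ge4\ell n^\ell\xi^{-2}\log(2n/\delta)$. The total failure probability is thus at most $2\ell n^\ell(\delta/2n)^\ell\le\delta$. ∎

### C.2 Proof of Theorem 1

Apply Lemma 3 with $\ell=2r-1$ and $\xi=(32k)^{-2000r}$. It suffices that
$$N\ge32r^2(32k)^{4000r}\,n^{2r-1}\log(2n/\delta),$$
and this follows from the stated bound when $C$ is large enough.

Propositions 1 and 2 are deterministic and hold for every $b$, so they apply to the random distribution in Lemma 3. Since $k\le r$ and $2r\le2^r$, we have $4^{-r}\le\tau/2$. Proposition 2 therefore supplies the accuracy required by Proposition 1, and Decode returns $\mathcal P$.

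The coefficients of the linear program are rational numbers with $O(r\log(2kn)+\log N)$ bits. The running time follows from polynomial-time linear programming and Proposition 1.

For the second statement, apply Lemma 3 with $\ell=6rk$ and $\xi=\tau/2=2^{-k}/(2r)$. Here $8\ell^2\xi^{-2}=1152\,k^24^kr^4$, and Proposition 1 applies with $\hat p=\bar p$. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Theorem 2

**The machines.** Let $L=\lfloor r/5\rfloor$. For $c\in\{1,2\}$, the machine $\mathcal P_c$ has states $(x,t)\in\mathbb Z_5\times\{0,\dots,L-1\}$. Every action sends $(x,t)$ to $(x,t+1)$ when $t<L-1$, and sends $(x,L-1)$ to $(x+c,0)$. The states $(0,0)$ and $(1,0)$ emit $1$, and all others emit $0$.

Each machine is a single cycle of length $5L$ whose output contains two ones. The cyclic distances between them are $L$ and $4L$ in $\mathcal P_1$, and $3L$ and $2L$ in $\mathcal P_2$. Neither output is fixed by a nontrivial rotation, so both machines are admissible. The distances differ between the machines, so they are not isomorphic.

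**A root of the shift.** Let $Q$ be the permutation matrix of $x\mapsto x+1$ on $\mathbb Z_5$. Let $U$ be the $5\times5$ matrix with all entries $1/5$. Define the real circulant matrix
$$G_{xy}=\frac15\sum_{j=-2}^2\exp\Big(\frac{2\pi\mathrm ij}{5}\Big(x-y+\frac1L\Big)\Big).$$
For $|j|\le2$, the vector $(e^{2\pi\mathrm ijx/5})_x$ is an eigenvector of $G$ with eigenvalue $e^{2\pi\mathrm ij/(5L)}$, and of $Q$ with eigenvalue $e^{2\pi\mathrm ij/5}$. Hence $G^L=Q$ and $GU=UG=U$.

Put $\gamma=8/L$. Then $\gamma<1$ and $\gamma\le40/(r-4)\le50/r$. Every entry of $G-\mathrm{Id}$ has absolute value at most
$$\frac15\sum_{j=-2}^2\frac{2\pi|j|}{5L}=\frac{12\pi}{25L}\le\frac\gamma5.$$
It follows that
$$K_1=(1-\gamma)G+\gamma U,\qquad K_2=(1-\gamma)\mathrm{Id}+\gamma U$$
are stochastic matrices with diagonal entries at least $1-\gamma$.

**The corruptions.** Corrupt $\mathcal P_c$ by resampling $x$ according to $K_c$ after each observation and before the deterministic move. Leave the observations unchanged. This is a $\gamma$-corruption. Start both models at $(0,0)$.

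The observations are the same function, in both models, of the values of $x$ at the times when $t=0$. These values form a Markov chain with transition matrix $K_c^LQ^c$. Since
$$K_1^LQ=(1-\gamma)^LQ^2+\big(1-(1-\gamma)^L\big)U=K_2^LQ^2,$$
the two observation laws coincide. ∎

### D.2 Proof of Theorem 3

Both locks are strongly connected. From state $i$, exactly $r-i$ copies of $a$ are needed to see the first $1$. So both locks are reduced, and an isomorphism between them would have to fix every state. They differ in one transition, so they are not isomorphic.

Start both at state $0$. Any action other than $a$ returns both to $0$ with observation $0$. In a run of $a$'s from state $0$, both emit their first $1$ at step $r$. The next $1$ comes at step $2r$ in $\mathcal L_0$ and at step $2r-1$ in $\mathcal L_1$. Hence the two trajectories agree on the event $E$ that the actions contain no $2r-1$ consecutive copies of $a$.

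The event $E$ is an intersection of at most $N$ events, each of probability $1-n^{-(2r-1)}$ and each decreasing in the independent indicators $\mathbf 1\{a_t=a\}$. Decreasing events under a product measure are positively correlated (Harris, 1960), so
$$\Pr(E)\ge\big(1-n^{-(2r-1)}\big)^N\ge\exp\Big(-\frac{N}{n^{2r-1}-1}\Big).$$
Run the learner on both locks with the same actions and the same internal randomness. On $E$ it fails on at least one of them. Thus $2\delta\ge\Pr(E)$, which gives the stated bound. ∎
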